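# The Precision Cost of Graph Biconnectivity for Spectral GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Distance Weisfeiler-Lehman test (GD-WL) solves all biconnectivity problems when given shortest path and resistance distances. This guarantee compares real numbers exactly. We determine how much accuracy it needs. On graphs with $n$ nodes and maximum degree $\Delta$ above an absolute constant, $\Theta(\Delta\log(2+n/\Delta))$ bits are necessary and sufficient for vertex-biconnectivity. Without a degree bound this is $\Theta(n)$ bits. The lower bound holds for every interval quantizer of the resistance distance, and no other spectral distance avoids it. We construct a graph with a cut vertex and a biconnected graph that, after exponentially small perturbations, GD-WL cannot separate even from *all* eigenvalues and eigenprojections of their adjacency matrices, Laplacians and normalized Laplacians. Every network built on such encodings therefore needs an exponential Lipschitz constant to decide biconnectivity with a margin. We also locate the difficulty: shortest path distance alone classifies all nodes of a connected graph as cut or non-cut, with at most one exception.

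## 1 Introduction

Structural encodings are a standard way to make graph neural networks (GNNs) more expressive than the 1-WL test. Zhang et al. (2023) proposed judging such designs by *biconnectivity*, which is computable in linear time but invisible to many architectures. Their GD-WL test solves the edge version using shortest path distance (SPD), and the vertex version using resistance distance (RD). Their Graphormer-GD architecture can simulate the test. Zhang, Zhao and Maron (2024) later placed RD in a much larger family of encodings, all dominated by the eigenvalues and eigenprojections of a graph matrix.

These results feed real numbers to an injective hash function. An implementation instead computes the numbers approximately, rounds them and passes them through a continuous network. One might hope that $O(\log n)$ bits of accuracy suffice. This is so for ordinary connectivity, since the second Laplacian eigenvalue is either zero or at least $1/n^2$. Even if RD needs more, a better spectral distance might not. We therefore ask: *can the biconnectivity guarantee of GD-WL be made numerically stable?*

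We show that it cannot, and we determine the cost up to a constant factor. The required number of bits has order

$$\beta=\beta(n,\Delta):=\Delta\log_2(2+n/\Delta).$$

In particular, inverse-polynomial accuracy suffices if and only if the degree is bounded.

We first prove the lower bound for RD under every rounding scheme, already on planar graphs. Our **main result** extends it to all spectral distances at once. The construction uses a subcubic graph whose adjacency matrix is exponentially close to a matrix that transmits nothing between two designated nodes. A ring of such barriers hides whether a double cover is connected.

We then give the matching upper bound. Its proof also shows that RD is needed to classify at most one node of any connected graph. Table 1 collects the results, and Appendix A discusses earlier work.

**Table 1.** Accuracy needed by GD-WL on connected graphs. SPD is always given exactly.

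| Problem | SPD alone | With quantized RD | With the best spectral distance |
|---|---|---|---|
| Cut edges and block cut-edge tree (Zhang et al., 2023) | ✓ | 0 bits | 0 bits |
| Cut vertices, except at one node | ✓ | 0 bits | 0 bits |
| Deciding vertex-biconnectivity | ✗ | $\Theta(\beta)$ bits | $\Theta(\beta)$ bits |
| All cut vertices and block cut-vertex tree | ✗ | $\Theta(\beta)$ bits | $\Theta(\beta)$ bits |
| Results in this paper | 4.1 | 3.1, 4.3 | 3.2, 4.3 |

## 2 Preliminary

**Notations.** Let $\mathcal G(n,\Delta)$ be the class of connected simple graphs with between 2 and $n$ nodes and maximum degree at most $\Delta$. We write $\operatorname{dis}$ for SPD, $\operatorname{dis}^{\mathrm R}$ for RD, and $\{\!\{\ \}\!\}$ for multisets. The adjacency and degree matrices are $A$ and $D$, the indicator vector of a node $u$ is $e_u$, and $\|\cdot\|$ is the Euclidean or operator norm. A *block* is a vertex-biconnected component. The tree $\operatorname{BCVTree}(G)$ joins each block to the cut vertices it contains.

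**GD-WL.** Given labels $d_G(u,v)$ on node pairs, GD-WL starts from a constant coloring and iterates

$$\chi_G^{t}(u)=\operatorname{hash}\{\!\{(d_G(u,v),\chi_G^{t-1}(v)):v\in\mathcal V_G\}\!\}.\tag{1}$$

In this paper $d_G$ always includes exact SPD. When comparing $G$ and $H$, we iterate until the partition of $\mathcal V_G\sqcup\mathcal V_H$ is stable. The *representation* of a graph is its multiset of stable colors. Since (1) aggregates over all nodes, two graphs that share one stable color have the same representation.

**Two models of finite precision.** The first model rounds the distance itself.

**Definition 2.1 (Quantizer).** A *$b$-bit quantizer* is a function on $\mathbb R$ that is constant on each part of a partition of $\mathbb R$ into at most $2^b$ intervals.

This covers fixed-point and floating-point rounding, as well as learned buckets. The second model is backward error, the usual form of guarantee for an eigensolver (Higham, 2002).

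**Definition 2.2 (Perturbed spectral encoding).** An *$\varepsilon$-perturbation* of $G$ is a real symmetric matrix $\tilde A$ with $\|\tilde A-A\|\le\varepsilon$ and $\tilde A\mathbf 1=A\mathbf 1$. For a symmetric matrix with spectral decomposition $M=\sum_\lambda\lambda P_\lambda$, put $\mathcal P^M(u,v)=\{(\lambda,P_\lambda(u,v))\}_\lambda$. The *full spectral encoding* of $(u,v)$ consists of the exact values $\operatorname{dis}(u,v)$, $\deg u$ and $\deg v$, together with

$$\mathcal P^M(u,u),\ \mathcal P^M(u,v),\ \mathcal P^M(v,v)\qquad\text{for }M=\tilde A,\quad D-\tilde A,\quad I-D^{-1/2}\tilde AD^{-1/2}.$$

A *spectral distance* is any function of this encoding.

No continuity or metric axiom is required. Examples include resistance, biharmonic and diffusion distances, personalized PageRank, and random-walk probabilities of every length.

**Problem setup.** We study the three vertex-biconnectivity problems of Zhang et al. (2023):

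1. deciding from the representation whether a graph is vertex-biconnected;
2. deciding from a node's color whether it is a cut vertex;
3. determining the BCVTree, up to isomorphism, from the representation.

Each pair of graphs in our lower bounds is a counterexample for all three.

## 3 Investigating Spectral Encodings at Finite Precision

### 3.1 Counterexamples for resistance distance

Zhang et al. (2023, Figure 2(c)) motivate RD by comparing a wheel on $2k$ rim nodes with two wheels on $k$ rim nodes that share their hub. SPD cannot separate these graphs. RD can, but only narrowly.

Ground the hub of a $k$-wheel and inject a unit current at a rim node. With $\varphi$ the golden ratio, the potential $j$ steps away is

$$\frac{\varphi^{-2j}+\varphi^{-2(k-j)}}{\sqrt5\,(1-\varphi^{-2k})}.$$

Corresponding resistances in the two graphs thus differ by $O(\varphi^{-k})$. At 71 nodes the difference is already below $2^{-24}$.

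Closeness alone does not defeat a quantizer, since a well-placed threshold can separate two close numbers. We rule this out by spacing the spokes at random.

**Theorem 3.1.** *There are absolute constants $c>0$ and $\Delta_0$ with the following property. For all $\Delta_0\le\Delta\le n$ and every $c\beta$-bit quantizer $Q$, there are planar graphs $G,H\in\mathcal G(n,\Delta)$ such that:*

- *$G$ has a cut vertex and $H$ is vertex-biconnected;*
- *GD-WL with $d=(\operatorname{dis},Q(\operatorname{dis}^{\mathrm R}))$ gives them the same representation.*

The quantizer may depend on $n$ and $\Delta$. The proof is in Appendix B.2.

### 3.2 A lower bound for all spectral distances

The wheels suggest a remedy. The double wheel has Laplacian eigenvalue $1$, whereas every nonzero Laplacian eigenvalue of the single wheel is at least $1+\Omega(k^{-2})$. A different spectral filter therefore separates them with $O(\log k)$ bits. Our main theorem shows that no such remedy works in general.

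**Theorem 3.2.** *There are absolute constants $c>0$ and $\Delta_0$ with the following property. For all $\Delta_0\le\Delta\le n$, there are graphs $G,H\in\mathcal G(n,\Delta)$ and $2^{-c\beta}$-perturbations $\tilde A_G,\tilde A_H$ such that:*

- *$G$ has a cut vertex and $H$ is vertex-biconnected;*
- *in each graph, all nodes but one have degree three;*
- *GD-WL with the full spectral encodings of $\tilde A_G$ and $\tilde A_H$ gives them the same representation.*

The proof is in Appendix B.3. One pair of graphs defeats every spectral distance and any number of iterations. The perturbed encodings match *exactly*, so discontinuous features such as eigenvalue multiplicities do not help.

**How is the cut vertex hidden?** A periodic chain of cubic gadgets has *stop bands*: values of $\lambda$ at which solutions of $Au=\lambda u$ decay exponentially into the chain. We find chains whose stop bands cover $[-3,3]$ and join them into one *barrier*. Edges to the hub are needed only for $\lambda$ very near $3$, and each of them then contributes $\Omega(\log(2+n/\Delta))$ bits of decay.

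After a tiny perturbation, the barrier commutes with a reflection that fixes its entrance and negates its exit. On two copies of the barrier, this reflection exchanges the exits and fixes everything outside. It thereby turns two rings around a hub into a single ring.

**Consequences for networks.** A *spectral network* replaces the hash in (1) by arbitrary functions, uses spectral distances, and reads its output from the multiset of final features. Graphormer-GD and the EPNN of Zhang, Zhao and Maron (2024) are examples. Write $F(G,\tilde A)$ for the output when the encoding is computed from $\tilde A$.

**Corollary 3.3.** *Let $\Delta_0\le\Delta\le n$. Suppose a spectral network satisfies $F(G,A)\ge1$ on the vertex-biconnected graphs in $\mathcal G(n,\Delta)$, and $F(G,A)\le-1$ on the others. If $|F(G,\tilde A)-F(G,A)|\le\Lambda\|\tilde A-A\|$ for all $2^{-c\beta}$-perturbations, then $\Lambda\ge2^{c\beta}$.*

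*Proof.* For the pair in Theorem 3.2 we have $F(G,\tilde A_G)=F(H,\tilde A_H)$. Hence $2\le F(H,A_H)-F(G,A_G)\le2\Lambda\,2^{-c\beta}$. ∎

On general graphs this gives $\Lambda=2^{\Omega(n)}$, at any depth and width and even in exact arithmetic.

**Discussions on the scope.** Theorem 3.2 concerns worst-case perturbations, and does not predict the errors of a particular solver. Both theorems bound numerical accuracy rather than code length. For a fixed pair of graphs, the residues of exact resistances modulo a random $O(\log n)$-bit prime preserve their equality pattern with high probability. Finally, the bounds do not cover node-marking GNNs, or methods that recompute a spectrum after deleting a node.

## 4 Matching Upper Bounds for GD-WL

All the counterexamples above hide a single central node. This is unavoidable.

**Theorem 4.1.** *Run GD-WL with SPD alone on connected graphs $G$ and $H$. Suppose $\chi_G(u)=\chi_H(v)$, where $u$ is a cut vertex and $v$ is not. Then $\{u\}$ is the only singleton color class of $G$, and $\{v\}$ is the only singleton color class of $H$.*

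Thus a connected graph has at most one node whose status is not determined by its SPD color. The proof is in Appendix B.4. Approximate RD settles the remaining node and recovers the whole tree.

**Theorem 4.2.** *Let $G,H\in\mathcal G(n,\Delta)$. Run GD-WL with $d=(\operatorname{dis},\tilde r)$, where in each graph $\tilde r$ is any function within $2^{-\beta-2}$ of RD. Then:*

- *if $\chi_G(u)=\chi_H(v)$, then both or neither of $u,v$ are cut vertices;*
- *if the representations agree, then $\operatorname{BCVTree}(G)\simeq\operatorname{BCVTree}(H)$.*

The proof is in Appendix B.5. It rests on a gap in the triangle inequality for RD: the slack is either zero or at least $2^{1-\beta}$.

**Corollary 4.3.** *All three problems on $\mathcal G(n,\Delta)$ can be solved with an $O(\beta)$-bit quantizer of RD. They can also be solved with RD computed from any $2^{-5\beta-4}$-perturbation. Hence Theorems 3.1 and 3.2 are optimal up to the constant $c$.*

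*Proof.* RD lies in $[0,n]$ and $n\le2^\beta$, so uniform rounding gives the first claim. For the second, the nonzero eigenvalues of $L=D-A$ are at least $n^{-2}$. For an $\varepsilon$-perturbation with $\varepsilon\le n^{-2}/2$, the resolvent identity on $\mathbf 1^\perp$ gives $\|(D-\tilde A)^+-L^+\|\le2n^4\varepsilon$. Thus $\operatorname{dis}^{\mathrm R}(u,v)=(e_u-e_v)^\top L^+(e_u-e_v)$ changes by at most $4n^4\varepsilon$, and Theorem 4.2 applies. ∎

## 5 Conclusion

Vertex-biconnectivity costs GD-WL $\Theta(\Delta\log(2+n/\Delta))$ bits of accuracy. RD attains this bound, so it is optimal among spectral distances up to a constant factor. On general graphs, however, every spectral solution is exponentially ill-conditioned.

Three questions remain. *Firstly*, we have not optimized the constants, and the exact exponent for each fixed $\Delta$ is unknown. *Secondly*, the graphs in Theorem 3.2 are not planar, and we do not know whether the same bound holds for planar graphs. *Finally*, Theorem 4.1 suggests studying architectures that combine SPD with one connectivity computation at the exceptional node.

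# Appendix

## A Discussions with Prior Works

**Expressiveness of spectral encodings.** Zhang, Zhao and Maron (2024), Black et al. (2024) and Gai et al. (2025) compare exact encodings. Definition 2.2 uses the eigenprojection invariant of the first of these papers. Flora et al. (2026) prove limitations of encodings that keep only some eigenspaces or walk lengths. We keep the entire spectrum and study a task that the exact encoding solves. To our knowledge, no precision bound for this task was previously known.

**Stability.** Wang et al. (2022) identify the instability of eigenvector encodings, and Huang et al. (2024) construct encodings that are both stable and expressive. Corollary 3.3 shows that, for spectral networks, a linear-time graph property can force the stability constant to be exponential.

**Techniques.** Several ingredients come from earlier work.

- The symmetric and antisymmetric decomposition of a double cover is standard (Bilu and Linial, 2006). Switching edges by an orthogonal conjugation goes back to Godsil and McKay (1982).
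- Kollár and Sarnak (2021) prove that every point of $[-3,3)$ lies in a spectral gap of an infinite family of cubic graphs. Lemma B.3 is a quantitative statement of this kind for chains, which we prove directly. Its middle case is the quarter-wave mirror of thin-film optics.
- Lemma B.2 is folklore.
- The farthest-node argument in Appendix B.4, and the strategy of recovering the BCVTree from the color multisets of components, come from Zhang et al. (2023, Appendix C).

We use basic facts about electrical networks without comment (Doyle and Snell, 1984).

## B Proof of Theorems

### B.1 A criterion for indistinguishability

In both lower bounds, $G$ and $H$ lie over a common set of *base nodes*. The hub has one lift in each graph, and every other base node has two. Call a bijection *fibered* if it sends each node to a lift of the same base node.

**Lemma B.1.** *Suppose that:*

1. *simultaneously exchanging the two lifts of all base nodes preserves $d_G$;*
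2. *for all base nodes $x,y$, some fibered bijection $f:\mathcal V_G\to\mathcal V_H$ satisfies $d_H(f(u),f(v))=d_G(u,v)$ for all lifts $u$ of $x$ and $v$ of $y$.*

*Then $G$ and $H$ have the same GD-WL representation.*

*Proof.* The multiset $\{\!\{d(u,v):v\text{ is a lift of }y\}\!\}$ is the same for all lifts $u$ of $x$, in either graph. By induction on (1), the color of a node depends only on its base node. ∎

### B.2 Proof of Theorem 3.1

Let $t\ge1$, $h=8t$ and $k=4h+4$. Let $m\ge m_0$, where $m_0$ is a large absolute integer. Form a base cycle from $k$ *segments*, whose lengths are independent and uniform in $\{m+1,\dots,2m\}$. Call the segment endpoints *marked*.

The graph $G$ consists of two copies of this cycle, and $H$ of its connected double cover. In each graph we add a hub adjacent to all marked nodes. Both graphs are planar, with at most $4km+1$ nodes and maximum degree $2k$. The hub is a cut vertex of $G$, while $H$ is a subdivided wheel.

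Assign each marked node to the segment following it, and name each base node by its segment and offset. Fix two names $x,y$, where $y$ may also be the hub. Condition on the lengths of their segments, and assume that the named nodes exist.

The other segments contain a maximal run of at least $2h+1$ consecutive segments. Let $z$ be an end of this run that is an endpoint of the segment of $x$. If $x$ and $y$ share a segment, name them so that $x$ is at least as close to $z$ along it. Number the segments of the run starting from $z$, and let their lengths be $\ell_1,\ell_2,\dots$.

Delete the edges and interior nodes of both lifts of segment $h+1$. Up to a fibered isomorphism, $G$ and $H$ become the same graph $F$, consisting of two paths attached to the hub. The deletion changes no SPD between remaining nodes, because the ends of the deleted segments are adjacent to the hub. Fix distinct lifts $x',y'$ of $x,y$, and let $R_X$ be their resistance distance in $X$.

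**Step 1: the deletion barely changes RD.** Let $g_X$ be the potential of a unit current from $x'$ to $y'$ in $X\in\{F,G,H\}$, normalized to vanish at the hub. Its values lie in an interval of length $R_X\le4m$.

In $G$ or $H$, consider a lift of a marked node interior to the run. By Kirchhoff's law, its absolute potential is at most $2/m$ times the larger absolute potential at the two neighboring marked nodes. Iterating gives $|g_X|\le4m(2/m)^h$ at the ends of the deleted segments.

Treat a deleted segment as one edge of resistance $\ell_{h+1}$, and write $\nabla g$ for the potential drop across it. Evaluating $g_F^\top(L_X-L_F)g_X$ gives

$$|R_F-R_X|=\Big|\sum_{\text{two lifts}}\frac{\nabla g_F\,\nabla g_X}{\ell_{h+1}}\Big|\le\varepsilon:=64m(2/m)^h\qquad(X=G,H).\tag{2}$$

**Step 2: $R_F$ has many well-separated values.** Condition on all lengths except $\ell_1,\dots,\ell_t$. In $F$, the first $h$ segments and their spokes act as a conductance $\kappa_0$ between each lift of $z$ and the hub, where

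$$\kappa_h=1,\qquad\kappa_{j-1}=1+\frac1{\ell_j+1/\kappa_j}\in[1,2].$$

Suppose two choices of lengths first differ at index $j$. Their values of $\ell_j+1/\kappa_j$ differ by at least $1/2$, so their values of $\kappa_{j-1}$ differ by at least $(5m)^{-2}$. Each remaining step of the recursion has derivative at least $(5m)^{-2}$. Distinct choices therefore give values of $\kappa_0$ at least $(5m)^{-2t}$ apart.

Now regard $\kappa_0\in[1,2]$ as a real variable, and let $z'$ be the lift of $z$ on the path containing $x'$. The derivative of an effective resistance with respect to a conductance is minus the squared potential drop across that conductance. Hence $dR_F/d\kappa_0\le-g_F(z')^2$. Moreover,

$$g_F(x')=\operatorname{dis}_F^{\mathrm R}(x',\text{hub})\cdot\Pr[\text{the random walk from }y'\text{ hits the hub before }x'].$$

The first factor is at least $1/3$, since $x'$ has weighted degree at most three. The second is $1$ unless $y'$ is on the same path as $x'$. In that case, with probability at least $1/(2m+1)$, the walk avoids $x'$ until it reaches the first marked node at or beyond $y'$. It then takes the spoke with probability at least $1/3$. Thus $g_F(x')\ge1/(27m)$.

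The sink $y'$ does not lie between $x'$ and $z'$, so

$$g_F(z')\ge\frac{g_F(x')}{1+2m\kappa_0}\ge\frac1{135m^2}.$$

The $m^t$ equally likely values of $R_F$ are therefore separated by at least $135^{-2}m^{-4}(5m)^{-2t}$. For large $m_0$, this exceeds $2\varepsilon$ for every $t\ge1$.

**Step 3: avoiding the thresholds.** By Step 2, a given interval endpoint of $Q$ lies within $\varepsilon$ of $R_F$ with probability at most $m^{-t}$. Suppose $Q$ has at most $m^{t/2}$ intervals. For $t$ above an absolute constant, $(4km+1)^2m^{-t/2}<1$. By the union bound, some choice of lengths avoids all these events for all pairs.

For that choice, (2) gives $Q(R_G)=Q(R_H)$ for every pair, and Lemma B.1 applies. Finally, take $t=\lfloor\Delta/(145m_0)\rfloor$ and $m=\lfloor m_0n/\Delta\rfloor$. The graphs then lie in $\mathcal G(n,\Delta)$, and $t\log m=\Omega(\beta)$. ∎

### B.3 Proof of Theorem 3.2

We first cover $[-3,3]$ by stop bands, then build the barrier, and finally assemble the graphs.

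#### B.3.1 Covering the spectrum by stop bands

We use four gadgets, each with an entrance and an exit.

- $\mathsf s$ is a single node, which serves as both. We call it a *spoke node*.
- $\mathsf a$ is $K_4$ with one edge deleted.
- $\mathsf b$ is $K_{3,3}$ with one edge deleted.
- $\mathsf c$ is the triangular prism with one edge between its two triangles deleted.

In the last three, the entrance and exit are the ends of the deleted edge. A word over these letters defines a *chain*, in which each exit is joined to the next entrance by a *link*.

Partition each gadget into *layers* by distance from its entrance. Consider a vector $u$ that is constant on layers and satisfies $(Au)(v)=\lambda u(v)$ at all nodes $v$ of a gadget. Its *state* at a link $(x,y)$, where $x$ precedes $y$, is $(u(y),u(x))^\top$.

In $\mathsf a,\mathsf b,\mathsf c$, a node has $(1,0,2)$, $(1,1,1)$ or $(2,0,1)$ neighbors in the previous, same and next layers, counting links. These three types of layer have transfer matrices

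$$U=\begin{pmatrix}\lambda/2&-1/2\\1&0\end{pmatrix},\qquad R=\begin{pmatrix}\lambda-1&-1\\1&0\end{pmatrix},\qquad V=\begin{pmatrix}\lambda&-2\\1&0\end{pmatrix}.$$

Crossing a gadget therefore multiplies the state by

$$T_{\mathsf s}=\begin{pmatrix}\lambda&-1\\1&0\end{pmatrix},\qquad T_{\mathsf a}=VRU,\qquad T_{\mathsf b}=V^2U^2,\qquad T_{\mathsf c}=VR^2U.$$

All four have determinant one. Write $T_w$ for the product associated with a word $w$.

**Lemma B.2.** *If $X,Y\in\mathrm{SL}_2(\mathbb R)$ do not commute, some product of copies of $X$ and $Y$ has trace of absolute value greater than two.*

*Proof.* We may assume that both traces lie in $[-2,2]$.

Suppose one of them, say $\operatorname{tr}X$, is $\pm2$. Conjugate so that $X=\pm\left(\begin{smallmatrix}1&\tau\\0&1\end{smallmatrix}\right)$ with $\tau\ne0$. Then $Y_{21}\ne0$, since otherwise $Y$ would have equal diagonal entries and commute with $X$. Hence $|\operatorname{tr}X^jY|=|\operatorname{tr}Y+j\tau Y_{21}|$ is unbounded.

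Otherwise, conjugate so that $X$ is a rotation by an angle $\vartheta$ with $\sin\vartheta\ne0$. Since $Y$ is not a rotation,

$$\operatorname{tr}(XYX^{-1}Y^{-1})=2+\sin^2\vartheta\,(\|Y\|_{\mathrm F}^2-2)>2.$$

Both matrices are conjugate to rotations, so their inverses are limits of their positive powers. The claim follows by continuity. ∎

**Lemma B.3.** *There are an absolute constant $\xi>1$ and an integer $J_0\ge4$ such that the following holds for every integer $J\ge J_0$. There is a set $\mathcal W_J$ of words over $\{\mathsf a,\mathsf b,\mathsf c\}$, of total length $O(J^2)$, such that every $\lambda\in[-3,3]$ satisfies*

$$|\operatorname{tr}T_w|\ge2\xi\ \text{ for some }w\in\mathcal W_J,\qquad\text{or}\qquad|\operatorname{tr}T_{\mathsf s\mathsf a^J}|\ge J.$$

*Proof.* Write $[x,y,z]$ for $\left(\begin{smallmatrix}x&-y\\y&z\end{smallmatrix}\right)$. Direct multiplication gives

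$$V[x,y,z]U=\big[\,x\lambda^2/2-2y\lambda-2z,\ \ x\lambda/2-y,\ \ -x/2\,\big].\tag{3}$$

Two matrices of this form commute exactly when their vectors $(x-z,\,y)$ are linearly dependent. By (3), these vectors are

$$\begin{aligned}
\mathsf a&:\ \tfrac{\lambda+1}2\,(\lambda^2-2\lambda-1,\ \lambda-2),\\
\mathsf b&:\ \tfrac\lambda4\,(\lambda^3-7\lambda,\ \lambda^2-6),\\
\mathsf c&:\ \tfrac12\,(\lambda^4-2\lambda^3-3\lambda^2+2\lambda+4,\ \lambda^3-2\lambda^2-2\lambda+2).
\end{aligned}$$

The determinant for $\mathsf a,\mathsf b$ is $\lambda(\lambda+1)(3-\lambda)/4$. At $\lambda=0$ the determinant for $\mathsf a,\mathsf c$ is $3/2$, and at $\lambda=-1$ the determinant for $\mathsf b,\mathsf c$ is $-2$. By Lemma B.2, every $\lambda\in[-3,3)$ has a word $w$ over $\{\mathsf a,\mathsf b,\mathsf c\}$ with $|\operatorname{tr}T_w|>2$.

Put $\lambda=3-t^2$ with $t\ge0$. We consider three ranges, where $j_0$ is an absolute constant fixed in the second.

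*Case 1: $t\ge1/j_0$.* By compactness, a fixed finite set of words covers this range with $|\operatorname{tr}T_w|\ge2\xi$, for some $1<\xi\le1.005$.

*Case 2: $1/(2J)\le t\le1/j_0$.* Use the state coordinates $\big(u(x),\,(u(y)-u(x))/t\big)$. In these coordinates a matrix $[x,y,z]$ becomes

$$\begin{pmatrix}y+z&ty\\(x-z-2y)/t&x-y\end{pmatrix}.$$

By (3), $T_{\mathsf a}=I+tN_{\mathsf a}+O(t^2)$ and $T_{\mathsf b}=I+tN_{\mathsf b}+O(t^2)$, where

$$N_{\mathsf a}=\begin{pmatrix}0&2\\-4&0\end{pmatrix},\qquad N_{\mathsf b}=\begin{pmatrix}0&9/4\\-6&0\end{pmatrix}.$$

Each satisfies $N^2=-\omega^2I$, with $\omega_{\mathsf a}^2=8$ and $\omega_{\mathsf b}^2=27/2$. Hence $\exp(\pi N/(2\omega))=N/\omega$. Define

$$w_j=\mathsf a^{\lfloor\pi j/(2\omega_{\mathsf a})\rfloor}\,\mathsf b^{\lfloor\pi j/(2\omega_{\mathsf b})\rfloor}.$$

Uniformly for $t\in[1/(j+1),1/j]$,

$$\operatorname{tr}T_{w_j}=\frac{\operatorname{tr}(N_{\mathsf a}N_{\mathsf b})}{\omega_{\mathsf a}\omega_{\mathsf b}}+O(1/j)=-\frac{21}{\sqrt{108}}+O(1/j).$$

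Since $21/\sqrt{108}>2.02$, we can fix $j_0$ so that this has absolute value at least $2.01$ for all $j\ge j_0$. The words $w_j$ with $j_0\le j<2J$ cover the range, and their total length is $O(J^2)$.

*Case 3: $t\le1/(2J)$.* We have $\operatorname{tr}T_{\mathsf a}=2-8t^2+O(t^4)$. For large $J_0$, this equals $2\cos\kappa$ with $0\le\kappa\le3t$, so $J\kappa<\pi/2$. The Cayley–Hamilton theorem gives

$$\operatorname{tr}(T_{\mathsf a}^JT_{\mathsf s})=\frac{\sin J\kappa}{\sin\kappa}\operatorname{tr}(T_{\mathsf a}T_{\mathsf s})-\frac{\sin(J-1)\kappa}{\sin\kappa}\operatorname{tr}T_{\mathsf s},$$

interpreted as a limit when $\kappa=0$. At $\lambda=3$ we have $T_{\mathsf a}=[3,2,-1]$ and $\operatorname{tr}(T_{\mathsf a}T_{\mathsf s})=5$. So this trace is at least $4.8$ for large $J_0$, while $\operatorname{tr}T_{\mathsf s}\le3$. The displayed expression is therefore at least $1.8\cdot2J/\pi>J$. ∎

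#### B.3.2 Building a barrier

**Lemma B.4.** *For all integers $J\ge J_0$ and $r\ge1$, there is a chain $B$ with $N=O(rJ^3)$ nodes, of which $2r+2$ are spoke nodes, including its first node $p$ and its last node $q$. There are also real symmetric matrices $\tilde A_B$ and $S$ such that*

$$\|\tilde A_B-A_B\|=O\big(N(2/J)^{r/4}\big),\quad S^2=I,\quad S\tilde A_B=\tilde A_BS,\quad Se_p=e_p,\quad Se_q=-e_q.$$

*Proof.* Put $\eta=(2/J)^{r/4}$ and $\ell=\lceil r\log_\xi(J/2)\rceil$. Let $B$ be the chain of the word

$$\mathsf s\cdot\prod_{w\in\mathcal W_J}w^{2\ell}\cdot(\mathsf s\mathsf a^J)^{2r}\cdot\mathsf s.$$

The node counts follow from Lemma B.3. If $N\eta\ge1/100$, take $\tilde A_B=0$ and $S=I-2e_qe_q^\top$. Assume from now on that $N\eta<1/100$.

The vectors constant on layers form an $A_B$-invariant space $\mathcal L$ containing $e_p$ and $e_q$. In the basis of normalized layer indicators, the restriction $K=A_B|_{\mathcal L}$ is tridiagonal. Let $\lambda_j\in[-3,3]$ and $\psi_j$ be its eigenvalues and orthonormal eigenvectors. Put $c_j=\psi_j(p)\psi_j(q)$, so that $\sum_jc_j=0$. By Cramer's rule, the corner entry of the resolvent is

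$$g(z):=e_q^\top(z-K)^{-1}e_p=\sum_j\frac{c_j}{z-\lambda_j}=\frac{\text{const}}{\prod_j(z-\lambda_j)}.\tag{4}$$

**Step 1: $g$ is small away from the eigenvalues.** Let $\lambda\in[-3,3]$ be at distance at least $\eta$ from every $\lambda_j$. The vectors $u=(\lambda-K)^{-1}e_p$ and $u'=(\lambda-K)^{-1}e_q$ have norm at most $1/\eta$.

The vector $u$ satisfies the eigenvalue equation at every node except $p$. Along a factor $w^{2k}$ of the defining word, its states $v_0,\dots,v_{2k}$ at the boundaries of the copies of $w$ therefore satisfy

$$v_{i-1}+v_{i+1}=(\operatorname{tr}T_w)\,v_i.$$

When $|\operatorname{tr}T_w|>2$, this implies $\|v_k\|_\infty\le(2/|\operatorname{tr}T_w|)^k/\eta$. Apply it to the word that Lemma B.3 supplies for $\lambda$. We obtain a link $(x,y)$ with $|u(x)|,|u(y)|\le(2/J)^r/\eta=\eta^3$.

Let $\bar u$ equal $u$ on the side of this link containing $p$, and zero on the other side. Then

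$$(\lambda-K)\bar u=e_p+u(y)e_x-u(x)e_y.$$

Taking the inner product with $u'$ gives $0=g(\lambda)+u(y)u'(x)-u(x)u'(y)$. Hence $|g(\lambda)|\le2\eta^2$.

**Step 2: spectral projections nearly separate $p$ and $q$.** For the same $\lambda$, the sum in (4) gives

$$\int_{\mathbb R}\operatorname{Re}g(\lambda+\mathrm i\tau)\,d\tau=\pi\sum_jc_j\operatorname{sgn}(\lambda-\lambda_j)=2\pi\sum_{\lambda_j<\lambda}c_j.$$

The product in (4) has at least two factors, and $|\lambda-\lambda_j|\le6$ for all $j$. So $|g(\lambda+\mathrm i\tau)|\le|g(\lambda)|/(1+\tau^2/36)$. Integrating yields

$$\Big|\sum_{\lambda_j<\lambda}c_j\Big|\le3|g(\lambda)|\le6\eta^2.\tag{5}$$

Split the sorted eigenvalues into *clusters* at every gap of length at least $2\eta$. Each cluster has diameter at most $2N\eta$. Let $x_C$ and $y_C$ be the projections of $e_p$ and $e_q$ onto the span of the eigenvectors in cluster $C$. Applying (5) at the midpoints of the gaps gives

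$$|\langle x_C,y_C\rangle|\le12\eta^2.$$

**Step 3: making the separation exact.** If $\|x_C\|\le\eta$, set $x'_C=0$ and $y'_C=y_C$. Otherwise, set $x'_C=x_C$ and let $y'_C$ be the component of $y_C$ orthogonal to $x_C$. In both cases $x'_C\perp y'_C$, and each vector has moved by at most $12\eta$. Thus $x'=\sum_Cx'_C$ and $y'=\sum_Cy'_C$ are orthogonal, and lie within $12\sqrt N\eta$ of $e_p$ and $e_q$.

Obtain $A'$ from $A_B$ by replacing the eigenvalues in each cluster by the smallest of them, leaving $\mathcal L^\perp$ untouched. Then $\|A'-A_B\|\le2N\eta$. The span of the vectors $x'_C$ is $A'$-invariant, contains $x'$, and is orthogonal to $y'$. Let $S'$ act as $+1$ on this span and as $-1$ on its orthogonal complement. It commutes with $A'$.

There is an orthogonal matrix $W$ with $\|W-I\|=O(\sqrt N\eta)$ that maps $x'/\|x'\|$ to $e_p$ and $y'/\|y'\|$ to $e_q$. Indeed, one plane rotation moves the first vector to $e_p$. A second rotation, inside $e_p^\perp$, moves the image of the second vector to $e_q$. Take $\tilde A_B=WA'W^\top$ and $S=WS'W^\top$. ∎

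#### B.3.3 Assembling the graphs

**The graphs.** Take six copies $B_{i,\sigma}$ of $B$, with $i\in\mathbb Z_3$ and $\sigma\in\{+,-\}$. Join a new hub to all their spoke nodes. Form $G$ by adding the edges $\{q_{i,\sigma},p_{i+1,\sigma}\}$. Form $H_i$ in the same way, except that the two edges leaving position $i$ are crossed: they are $\{q_{i,\sigma},p_{i+1,-\sigma}\}$.

Exchanging the two copies at position $i+1$ is a fibered isomorphism from $H_i$ to $H_{i+1}$. Put $H=H_0$.

All nodes except the hub have degree three. Deleting the hub from $G$ leaves two rings of gadgets. Deleting it from $H$ leaves one ring, which remains connected after the deletion of any further node. Hence $G$ has a cut vertex and $H$ does not.

**The perturbations.** Identify vectors on the two copies at position $i$ with $\mathbb R^N\otimes\mathbb R^2$. Let $\Pi_\pm$ be the orthogonal projection onto the span of $(1,\pm1)^\top$. In every graph and at every position, replace the diagonal submatrix $A_B\otimes I$ by

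$$A_B\otimes\Pi_++\tilde A_B\otimes\Pi_-.\tag{6}$$

The change has norm $\|\tilde A_B-A_B\|$ and preserves row sums. It is invariant under exchanging the two copies at any position. Thus the isomorphisms between the graphs $H_i$ preserve the perturbed matrices, and condition 1 of Lemma B.1 holds.

**The spectral encodings agree.** Let $O_i$ act as $I\otimes\Pi_++S\otimes\Pi_-$ at position $i$, and as the identity elsewhere. This orthogonal matrix commutes with (6) and with $D$. It fixes the indicator vector of the hub's neighborhood and both vectors $e_{p_{i,\sigma}}$. It exchanges $e_{q_{i,+}}$ and $e_{q_{i,-}}$. Therefore

$$O_i\tilde A_GO_i^\top=\tilde A_{H_i}.$$

The same conjugation relates the two Laplacians and the two normalized Laplacians. So corresponding matrices have the same eigenvalues, and their eigenprojections agree on all pairs of nodes outside position $i$.

SPD also agrees on these pairs. A path can enter or leave position $i$ only from or to the hub or an end node of another barrier. Those end nodes are all adjacent to the hub. Any excursion through position $i$ can therefore be replaced by a path of length at most two that avoids it. After deleting position $i$, the graphs $G$ and $H_i$ coincide.

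Any two base nodes avoid at least one of the three positions. This proves condition 2 of Lemma B.1, so the representations agree.

**Choice of parameters.** The graphs have at most $C_1rJ^3$ nodes, for an absolute constant $C_1$, and maximum degree $12(r+1)\le24r$. Set

$$r=\left\lfloor\frac{\Delta}{\max(24,\,C_1J_0^3)}\right\rfloor,\qquad J=\lfloor J_0(n/\Delta)^{1/3}\rfloor.$$

Then $G,H\in\mathcal G(n,\Delta)$. Since $J\ge4$, the perturbations have norm $O(rJ^{3-r/8})$. This is at most $J^{-r/10}$ when $\Delta_0$ is large enough. Finally, $r\log J=\Omega(\beta)$. ∎

### B.4 Proof of Theorem 4.1

In this subsection and the next, $G$ and $H$ are connected and have the same representation, and $X$ denotes either graph. The following lemma holds for any pair labels that include SPD.

Fix a color $C$. For a node $c$ of color $C$, call a component of $X-c$ *pendant* if it has no node of color $C$. Let $\mathcal Y_C$ be the set of colors that occur in some pendant component, for some such $c$, in either graph. Let $\delta(x)$ be the distance from $x$ to the nearest node of color $C$. It depends only on $\chi(x)$.

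**Lemma B.5.** *The following hold in both graphs.*

1. *For each $c$ of color $C$, at most one component of $X-c$ is not pendant.*
2. *Each $x$ with color in $\mathcal Y_C$ has a unique nearest node $a(x)$ of color $C$. For $Y\in\mathcal Y_C$, the number $k_Y$ of nodes of color $Y$ in $a^{-1}(c)$ is positive and independent of $c$ and $X$.*
3. *For $x,y$ with colors in $\mathcal Y_C$, we have $a(x)=a(y)$ if and only if $\operatorname{dis}(x,y)\le\delta(x)+\delta(y)$.*
4. *The set $a^{-1}(c)$ is the union of the pendant components of $X-c$.*

*Proof.* (1) Suppose two components contain color $C$. Let $c_1$ be a node of color $C$ farthest from $c$, and let $c_2$ have color $C$ and lie in a different component from $c_1$. Then $\operatorname{dis}(c_1,c_2)>\operatorname{dis}(c_1,c)$. But $c$ and $c_1$ have the same multiset of distances to color $C$, a contradiction.

(2) Choose $x_0$ of the same color as $x$, lying in a pendant component $S$ at some node $c_0$. Then $c_0$ is the unique nearest node of color $C$ to $x_0$. Uniqueness is determined by the color, so it also holds for $x$. The nodes of color $Y$ in $a^{-1}(c)$ are those at distance $\delta(Y)$ from $c$. Their number is determined by the color $C$, and it is positive for at least one $c$.

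(3) The forward implication is the triangle inequality. For $x_0$ the converse also holds. If $y\in S$, then $a(y)=c_0$. If $y\notin S$, then $\operatorname{dis}(x_0,y)=\delta(x_0)+\operatorname{dis}(c_0,y)$, which exceeds $\delta(x_0)+\delta(y)$ unless $a(y)=c_0$.

So exactly $k_Y$ nodes of color $Y$ lie within distance $\delta(x_0)+\delta(Y)$ of $x_0$. The same count holds for $x$, and the $k_Y$ nodes in $a^{-1}(a(x))$ already exhaust it.

(4) All neighbors of $x_0$, and hence all neighbors of $x$, have colors in $\mathcal Y_C\cup\{C\}$. A neighbor of $x$ with color $C$ equals $a(x)$, by (2). Any other neighbor $y$ has $a(y)=a(x)$, by (3). Thus $a^{-1}(c)$ is a union of components of $X-c$, all of them pendant. Conversely, every pendant component at $c$ lies in $a^{-1}(c)$. ∎

*Proof of Theorem 4.1.* Let $C$ be the common color of $u$ and $v$. By Lemma B.5(1), $u$ has a pendant component. By (2) and (4), so does $v$. Since $H-v$ is connected, it contains no node of color $C$. So the class of $C$ is a singleton in $H$, and hence also in $G$.

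Let $x$ lie in a component of $G-u$, and choose $x'\in\mathcal V_H$ of the same color. Every color other than $C$ can be reached from $x'$ by a path in $H-v$. Equally colored nodes have the same neighbor colors, so there is a walk from $x$ in $G$ with the same color sequence. This walk avoids $u$.

Every component of $G-u$ therefore contains every color other than $C$. There are at least two components, so no other color class is a singleton. ∎

### B.5 Proof of Theorem 4.2

Put $\gamma=2^{-\beta}=(2+n/\Delta)^{-\Delta}$.

**Lemma B.6.** *Let $X\in\mathcal G(n,\Delta)$, and let $x,y,c$ be nodes with $x,y\ne c$. The quantity*

$$\operatorname{dis}^{\mathrm R}(x,c)+\operatorname{dis}^{\mathrm R}(y,c)-\operatorname{dis}^{\mathrm R}(x,y)$$

*is zero if $x$ and $y$ lie in different components of $X-c$. Otherwise it is at least $2\gamma$.*

*Proof.* The quantity equals $2g(y)$, where $g$ is the potential of a unit current from $x$ to $c$, with $g(c)=0$. This potential vanishes outside the component $S$ of $X-c$ containing $x$.

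Let $g_1\ge\dots\ge g_k$ be the potentials of the neighbors of $c$ in $S$, where $k\le\Delta$. Put $I_i=\sum_{j>i}g_j$, so that $I_0=1$ and $I_{k-1}=g_k$. By the maximum and minimum principles, $g$ is largest at $x$, and its minimum on $S$ is $g_k$.

Let $\tau<\tau'$ be consecutive values of $g$ on $S$, both in $[g_{i+1},g_i]$. The set $\{v\in S:g(v)\le\tau\}$ does not contain $x$, and it sends current $I_i$ to $c$. It receives this current through edges from the rest of $S$. There is at least one such edge, and each carries at least $\tau'-\tau$. Hence $\tau'-\tau\le I_i$.

Let $n_i$ be the number of such consecutive pairs, so that $\sum_in_i\le n$. Then $g_i\le g_{i+1}+n_iI_i\le(n_i+1)I_i$, and so $I_{i-1}=g_i+I_i\le(n_i+2)I_i$. Setting $n_i=0$ for $k\le i\le\Delta$ and applying the AM–GM inequality gives

$$1=I_0\le g_k\prod_{i=1}^{\Delta}(n_i+2)\le g_k\,(2+n/\Delta)^\Delta.$$

Thus $g(y)\ge g_k\ge\gamma$ for all $y\in S$. ∎

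Write $\mu(S)$ for the vector of color counts of a node set $S$.

**Lemma B.7.** *In the setting of Theorem 4.2, the color of $c$ determines the multiset $\{\!\{\mu(S):S\text{ is a component of }X-c\}\!\}$.*

*Proof.* Apply Lemma B.5 with $C=\chi(c)$, and let $x,y$ have colors in $\mathcal Y_C$. Three approximation errors total at most $3\gamma/4$. By Lemmas B.5 and B.6, $y$ lies in the component of $X-a(x)$ containing $x$ exactly when

$$\operatorname{dis}(x,y)\le\delta(x)+\delta(y)\quad\text{and}\quad\tilde r(x,a(x))+\tilde r(y,a(y))-\tilde r(x,y)>\gamma.$$

The value $\tilde r(x,a(x))$ is determined by $\chi(x)$, because $a(x)$ is the unique nearest node of color $C$. The displayed condition thus depends only on $\chi(x)$, $\chi(y)$ and $d(x,y)$.

It follows that $\chi(x)$ determines the vector $\mu$ of the pendant component containing $x$. If this vector has an entry $\mu_Y>0$, then exactly $k_Y/\mu_Y$ pendant components at $c$ have vector $\mu$. There is at most one other component, and its vector is obtained by subtraction from $\mu(\mathcal V_X)$. ∎

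Lemma B.7 proves the first item of Theorem 4.2. It remains to recover the tree.

Call a component of $X-c$ a *branch at $c$* if it has fewer than $|\mathcal V_X|/2$ nodes. Let $P(c)$ consist of $c$ and all its branches. By Lemma B.7, $\chi(c)$ determines $\mu(P(c))$.

Suppose $c'$ lies in a branch $S$ at $c$. The component of $X-c'$ containing $c$ contains $\mathcal V_X\setminus S$, so it is not a branch. All other components of $X-c'$ lie in $S$ and are branches. In particular, $|P(c')|<|P(c)|$. Order the colors by $|P(c)|$. The vectors $\mu(P(c))$, one for each color, then form a triangular matrix with unit diagonal, so they are linearly independent.

Let $\mathcal B$ be the unique block that contains $c$ and meets $S$. Then

$$S=\bigsqcup_{c'\in\mathcal B\setminus\{c\}}P(c').$$

By linear independence, $\mu(S)$ determines $\mu(\mathcal B\setminus\{c\})$. By Lemma B.7, this in turn determines the vectors of the branches at each of these nodes. Induction on $|S|$ shows that $\mu(S)$ determines the rooted subtree of the BCVTree that hangs from $c$ through $\mathcal B$.

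Finally, direct each tree edge $\{c,\mathcal B\}$ toward $c$ if $\mathcal B\setminus\{c\}$ lies in a branch at $c$, and toward $\mathcal B$ otherwise. A finite directed tree has a sink. Put $Z=\{c\}$ if this sink is a cut vertex $c$, and $Z=\mathcal B$ if it is a block $\mathcal B$. At each node at most one component fails to be a branch, so in both cases

$$\mathcal V_X=\bigsqcup_{c\in Z}P(c).$$

The representation $\mu(\mathcal V_X)$ therefore determines $\mu(Z)$. This tells us whether the sink is a cut vertex or a block, and it determines all subtrees attached to the sink. Hence $\operatorname{BCVTree}(G)\simeq\operatorname{BCVTree}(H)$. ∎
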